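\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\te}{\rho_{\X}^{te}}
\newcommand{\tr}{\rho_{\X}^{tr}}
\newcommand{\fz}{f_{\mathbf{z},\lambda}}

\title{A Short Analysis of Spectral Algorithms under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral algorithms estimate a regression function by applying a filter to an
empirical covariance operator. Fan, Guo and Shi obtained their convergence
rates under covariate shift for normalized, clipped and unit weights. We give
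one short proof of all three theorems. It rests on a scalar inequality, applied
to one eigenvector at a time, and on Bernstein's inequality in a Hilbert space.
It needs no Cordes inequality, no second order decomposition of inverses, no
auxiliary integral operator, and no case distinction on the regularity or the
sample size. The conclusions also become stronger. The confidence factor drops
to $\log^{3/2}(4/\delta)$, normalized weights do not saturate, and clipping at
a logarithmic level attains the optimal capacity-dependent rate up to a
logarithm.
\end{abstract}

\section{Introduction and Main Results}\label{sec:intro}

A predictor is often trained on one population and used on another. One speaks
of covariate shift when the two populations have different input distributions
but the same law of the output given the input. The classical remedy is to
weight each observation by the ratio of the input densities
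\citep{Shimodaira00}. An unbounded ratio is usually normalized or clipped
first. \citet{FGS25} analyzed both options for general spectral algorithms, and
the purpose of this paper is to give a much shorter proof of their results.

Let $K$ be a Mercer kernel on a compact metric space $\X$, with reproducing
kernel Hilbert space $(\HK,\|\cdot\|_K)$. Write $K_x=K(x,\cdot)$ and fix
$\kappa\ge1$ with $K(x,x)\le\kappa^2$ on $\X$. The training and test
distributions $\rho^{tr}$ and $\rho^{te}$ on $\X\times\mathbb{R}$ share a
conditional distribution $\rho(y|x)$, and their marginals have density ratio
$w=d\te/d\tr$. We denote the two expectations by $\E_{tr}$ and $\E_{te}$. From
an i.i.d.\ sample $\mathbf{z}=\{(x_i,y_i)\}_{i=1}^n$ of $\rho^{tr}$ we estimate
$f_\rho(x)=\int y\,d\rho(y|x)$ in the norm $\|\cdot\|_{\te}$ of $L^2_{\te}$.
Throughout, $|y-f_\rho(x)|\le 2M$ almost surely, as is the case when
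$|y|\le M$. This bound is also used in the proofs and constants of
\citet{FGS25}.

Given weights $\mathbf{v}=(v_1,\dots,v_n)$ with $v_i\ge0$, the weighted
spectral algorithm is
\begin{equation}\label{eq:algorithm}
 \fz^{\mathbf v}=g_\lambda(B)\Big(\frac1n\sum_{i=1}^n v_iy_iK_{x_i}\Big),
 \qquad B=\frac1n\sum_{i=1}^n v_i\,K_{x_i}\otimes K_{x_i},
\end{equation}
where $(K_x\otimes K_x)f=f(x)K_x$ and $g_\lambda$ is a filter function.

\begin{definition}
The functions $g_\lambda:[0,U]\to\mathbb{R}$ form a filter with qualification
$\nu_g\ge1/2$ if there are constants $b$ and $\gamma_\nu$, independent of
$\lambda$, such that for $0<u\le U$ and $0<\nu\le\nu_g$,
\begin{equation}\label{eq:filter}
 |g_\lambda(u)|\le b/\lambda,\qquad |ug_\lambda(u)|\le b,\qquad
 |1-ug_\lambda(u)|\,u^\nu\le\gamma_\nu\lambda^\nu .
\end{equation}
\end{definition}

As in \citet{FGS25}, formula \eqref{eq:algorithm} presupposes that $[0,U]$
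contains the spectrum of $B$. None of our constants involves $U$. The vector to
which $g_\lambda(B)$ is applied is orthogonal to $\ker B$, so we may set
$g_\lambda(0)=0$, and then \eqref{eq:filter} holds at $u=0$ as well.

Let $L_Kf=\int_\X f(x)K_x\,d\te(x)$ be the integral operator on $L^2_{\te}$.
We work under the assumptions of \citet{FGS25}, the first of which is due to
\citet{Gogolashvili23}.

\begin{assumption}\label{as:weight}
For some $0<\alpha\le1$ and $C,\sigma>0$, and all integers $p\ge2$,
\[
 \big(\E_{te}\,w^{(p-1)/\alpha}\big)^\alpha\le\tfrac12\,p!\,C^{p-2}\sigma^2 .
\]
\end{assumption}

\begin{assumption}\label{as:source}
$f_\rho=L_K^ru_\rho$ for some $1/2\le r\le\nu_g$ and $u_\rho\in L^2_{\te}$.
\end{assumption}

\begin{assumption}\label{as:capacity}
For some $0<\beta\le1$ and $C_0>0$, and all $\lambda>0$,
\[
 \N(\lambda):=\mathrm{Tr}\big((\lambda I+L_K)^{-1}L_K\big)\le C_0\lambda^{-\beta}.
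\]
\end{assumption}

The three theorems below hold for every $n\ge1$ and $0<\delta<1$. The constants
$C_1,\dots,C_4$ depend on neither $n$ nor $\delta$, and the proofs give them
explicitly. We begin with the normalized weights
$\bar w_i=w(x_i)/\big(\frac1n\sum_jw(x_j)\big)$, taken to be zero if the
denominator vanishes.

\begin{theorem}\label{thm:normalized}
Under Assumptions \ref{as:weight} and \ref{as:source}, let
$\lambda=n^{-\frac1{2r+1}}$. With confidence at least $1-\delta$,
\[
 \|\fz^{\bar{\mathbf w}}-f_\rho\|_{\te}
 \le C_1\,n^{-\frac r{2r+1}}\Big(\log\frac4\delta\Big)^{3/2}.
\]
\end{theorem}

\noindent\textbf{Remark.}
Put $r'=\min\{r,3/2\}$ and $\omega=\beta+\alpha(1-\beta)$. The first theorem of
\citet{FGS25} assumes $\omega\ge1$, takes $\lambda=n^{-1/(2r'+\omega)}$ and
gives the rate $n^{-r'/(2r'+\omega)}\log^3(12/\delta)$. Since
$\omega=1-(1-\alpha)(1-\beta)$, its hypothesis forces $\omega=1$. As
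$f_\rho=L_K^{r'}(L_K^{r-r'}u_\rho)$, that theorem and its corollary follow from
Theorem \ref{thm:normalized} with $r'$ in place of $r$. Using $r$ itself
removes the saturation at $r=3/2$.

\medskip
The central result concerns the clipped weights $\hat w_i=\hat w(x_i)$, where
$\hat w=\min\{w,D_n\}$.

\begin{theorem}\label{thm:clipped}
Under Assumptions \ref{as:weight}--\ref{as:capacity}, let
$0<\epsilon<\frac r{2r+\beta}$ and
\[
 \lambda=n^{-\frac1{2r+\beta}+\frac\epsilon r},\qquad
 D_n=n^\theta,\qquad \theta=\frac{\alpha\epsilon}{\max\{1,r-1/2\}} .
\]
With confidence at least $1-\delta$,
\[
 \|\fz^{\hat{\mathbf w}}-f_\rho\|_{\te}
 \le C_2\,n^{-\frac r{2r+\beta}+\epsilon}\Big(\log\frac4\delta\Big)^{3/2}.
\]
\end{theorem}

This is the second theorem of \citet{FGS25}, with the same parameters and with
a smaller factor than their $\log^2(6/\delta)$. The proof also permits a lower
threshold, which turns the loss $n^\epsilon$ against the minimax rate
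$n^{-r/(2r+\beta)}$ \citep{Caponnetto07,Blanchard18} into a logarithm.

\begin{corollary}\label{cor:log}
Under Assumptions \ref{as:weight}--\ref{as:capacity}, let $D_n=1+2C\log n$ and
$\lambda=(D_n/n)^{\frac1{2r+\beta}}$. If $D_n\le n$, then with confidence at
least $1-\delta$,
\[
 \|\fz^{\hat{\mathbf w}}-f_\rho\|_{\te}
 \le C_3\Big(\frac{1+2C\log n}{n}\Big)^{\frac r{2r+\beta}}
 \Big(\log\frac4\delta\Big)^{3/2}.
\]
\end{corollary}

Finally, let $\fz$ be the estimator \eqref{eq:algorithm} with all $v_i=1$. The
following is the third theorem of \citet{FGS25}, where the last factor is
$\log^4(6/\delta)$.

\begin{theorem}\label{thm:unweighted}
Suppose that $w$ is bounded, and that Assumptions \ref{as:source} and
\ref{as:capacity} hold for $\tr$ in place of $\te$, with exponents $\tilde r$
and $\tilde\beta$. Let $\lambda=n^{-1/(2\tilde r+\tilde\beta)}$. With
confidence at least $1-\delta$,
\[
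 \|\fz-f_\rho\|_{\te}
 \le C_4\,n^{-\frac{\tilde r}{2\tilde r+\tilde\beta}}
 \Big(\log\frac4\delta\Big)^{3/2}.
\]
\end{theorem}

Section \ref{sec:related} compares our argument with earlier ones. Section
\ref{sec:decomposition} bounds the error, for arbitrary weights, in terms of a
single random quantity. Section \ref{sec:proofs} estimates that quantity.

\section{Related Work and Discussion}\label{sec:related}

Without covariate shift, rates for spectral algorithms were established by
\citet{Bauer07}, \citet{GLZ17}, \citet{Blanchard18} and \citet{LRRC20}, among
others. Under covariate shift, \citet{Gizewski22} treated bounded density
ratios, while \citet{Ma23} and \citet{Gogolashvili23} studied kernel ridge
regression with unbounded ratios, including clipped ones. The closest work
after \citet{FGS25} is that of \citet{LiuGuo25}, who obtain near-optimal rates
for clipped weights in interpolation norms and also for $r<1/2$.
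\citet{LFSG26} obtain capacity-independent rates with an estimated ratio. We do
not address these extensions. The bounds in those two papers are linear in
$\log(1/\delta)$, but they require $n$ to exceed a threshold that depends on
$\delta$.

The proof of \citet{FGS25} follows the standard scheme for spectral algorithms.
It compares powers of the empirical and population operators by the Cordes
inequality when $r\le3/2$, and by a separate perturbation argument when
$r>3/2$. For clipped weights the latter is a Lipschitz bound for operator
powers, whose constant grows with $D_n$. That case also involves a clipped
population operator $\hat L_K$, its effective dimension, and five error terms.
Normalized weights have their own decomposition and use a second order identity
for inverses. The unweighted theorem relies on the main estimate of
\citet{GLZ17}. In all there are fifteen propositions.\footnote{The
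decomposition for clipped weights in that paper needs
$\|(\lambda I+\hat L_K)(\lambda I+B)^{-1}\|$, whereas the norm estimated
afterwards is $\|(\lambda I+\hat L_K)^{-1}(\lambda I+B)\|$. Our proof does not
pass through this step, and it confirms the theorem as stated.}

We replace this scheme by Lemma \ref{lem:powers}, which treats all powers at
once and requires no bound on $\|B\|$. For the power $r-1/2$ it multiplies the
deviation of $B$ from the population operator by about $\lambda^{-r}$. This
large factor is affordable because the deviation has the same size as the noise
term, namely $\lambda^r$. For the same reason, the deviation and the noise can
be estimated together as one sample mean. Apart from elementary spectral
theory, the only result we quote is Bernstein's inequality.

Several ingredients are borrowed. Lemma \ref{lem:powers} is a weighted variant
of the classical argument that Lipschitz functions are operator Lipschitz in
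the Hilbert--Schmidt norm. That argument goes back to the double operator
integrals of Birman and Solomyak; see \citet{Kittaneh85}, and \citet{RBM20} for
a use in learning theory. The splitting into noise and bias is standard
\citep{Bauer07,GLZ17}. Comparing the two operators at an enlarged
regularization level, so as to avoid a condition on $n$, is a device of
\citet{LinCevher20} and \citet{LRRC20}. From \citet{FGS25} we keep the identity
that removes the normalization and the Markov bound on the clipped mass.

\section{Error Decomposition}\label{sec:decomposition}

We write $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert--Schmidt
norms, and $T_\tau=\tau I+T$ for a positive semidefinite operator $T$ and
$\tau>0$.

\begin{lemma}\label{lem:powers}
Let $A$ and $B$ be positive semidefinite Hilbert--Schmidt operators on a
separable Hilbert space. For $\tau>0$, $s\ge0$ and $\bar s=\max\{1,s\}$,
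\[
 \|B_\tau^{-s}A_\tau^{s}\|\le1+\bar s\,\tau^{-s}\,\|A_\tau^{s-1}(B-A)\|_{HS}.
\]
\end{lemma}

\begin{proof}
For $0<z\le1$, Bernoulli's inequality gives
$1-z^s\le1-z^{\bar s}\le\bar s(1-z)$. Let $a,t\ge\tau$, and take
$m=\max\{a,t\}$ and $z=\min\{a,t\}/m$. Since $m/t\le a/\tau$ and
$1-z=|t-a|/m\le|t-a|/a$,
\begin{equation}\label{eq:scalar}
 |t^{-s}a^s-1|=(m/t)^s(1-z^s)\le\bar s\,\tau^{-s}a^{s-1}|t-a| .
\end{equation}
Suppose that $A_\tau\phi=a\phi$. Expand $\phi$ in an orthonormal eigenbasis of
$B_\tau$ and apply \eqref{eq:scalar} to each eigenvalue $t$ of $B_\tau$. This
gives
\[
 \|(B_\tau^{-s}A_\tau^s-I)\phi\|
 \le\bar s\,\tau^{-s}a^{s-1}\|(B_\tau-aI)\phi\|
 =\bar s\,\tau^{-s}\|(B-A)A_\tau^{s-1}\phi\| .
\]
Summing the squares over an orthonormal eigenbasis of $A_\tau$, we get
$\|B_\tau^{-s}A_\tau^s-I\|_{HS}\le\bar s\,\tau^{-s}\|(B-A)A_\tau^{s-1}\|_{HS}$.
The claim follows because the Hilbert--Schmidt norm dominates the operator norm
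and is invariant under taking adjoints.
\end{proof}

From now on $B$ is the operator in \eqref{eq:algorithm}, $s=r-1/2$, and
$A=\E_{te}[K_x\otimes K_x]$, so that $\|A\|\le\kappa^2$. If
$J:\HK\to L^2_{\te}$ is the natural map, then $A=J^*J$ and $L_K=JJ^*$. Under
Assumption \ref{as:source}, the singular value decomposition of $J$ gives
\begin{equation}\label{eq:basic}
 \|f\|_{\te}=\|A^{1/2}f\|_K\ \ (f\in\HK),\qquad
 \E_{te}\|A_\tau^{-1/2}K_x\|_K^2=\N(\tau),\qquad f_\rho=A^sh,
\end{equation}
for some $h\in\HK$ with $\|h\|_K\le\|u_\rho\|_{\te}$. The last identity holds
$\te$-almost everywhere, hence almost surely at every $x_i$ with $w(x_i)>0$. In
our applications the other sample points have weight zero, so we identify
$f_\rho$ with $A^sh$.

Set
\[
 \ell=\log\frac4\delta>1,\qquad \mu=\ell\lambda,\qquad
 \xi=\frac1n\sum_{i=1}^nv_i\big(y_i-f_\rho(x_i)\big)K_{x_i}.
\]
The one random quantity that we need to control is
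\[
 \Delta=\Big(\|A_\mu^{-1/2}(B-A)\|_{HS}^2+\|A_\mu^{-1/2}\xi\|_K^2\Big)^{1/2}.
\]

\begin{proposition}\label{prop:decomposition}
Let Assumption \ref{as:source} hold and $0<\lambda\le1$. If
$\Delta\le c\sqrt\ell\,\lambda^r$, then
\[
 \|\fz^{\mathbf v}-f_\rho\|_{\te}\le\Gamma(c)\,\ell^{3/2}\lambda^r,
\]
where $\Gamma(c)=2(1+c)^2\big(bc+rG(1+\kappa^2)^s\|u_\rho\|_{\te}\big)$ and
$G=2^r(1+b+\gamma_r)$.
\end{proposition}

\begin{proof}
For $u\ge0$ we have $u+\mu\le\ell(u+\lambda)$, so that
$\|A_\lambda^{s-1}A_\mu^{1/2}\|\le\sqrt\ell\,\|A_\lambda^{s-1/2}\|
\le\sqrt{\ell/\lambda}\,(1+\kappa^2)^s$. Apply Lemma \ref{lem:powers} at level
$\mu$ with power $1/2$, and at level $\lambda$ with power $s$. Since
$\lambda^r\le\sqrt\lambda$ and $\bar s\le2r$,
\begin{align*}
 P&:=\|B_\mu^{-1/2}A_\mu^{1/2}\|\le1+\Delta/\sqrt\mu\le1+c,\\
 Q&:=\|B_\lambda^{-s}A_\lambda^s\|
 \le1+2r(1+\kappa^2)^s\sqrt\ell\,\lambda^{-r}\Delta
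 \le2r(1+\kappa^2)^s(1+c)\,\ell .
\end{align*}
Let $q(u)=1-ug_\lambda(u)$. By \eqref{eq:filter}, $|q(u)|\le1+b$ on $[0,U]$,
and on the same interval
\begin{equation}\label{eq:filter2}
 (u+\mu)|g_\lambda(u)|\le2b\ell,\qquad
 (u+\mu)^{1/2}(u+\lambda)^s|q(u)|
 \le2^r\sqrt\ell\,(u^r+\lambda^r)|q(u)|\le G\sqrt\ell\,\lambda^r .
\end{equation}
Since $\fz^{\mathbf v}=g_\lambda(B)(Bf_\rho+\xi)$, the error
$e=\fz^{\mathbf v}-f_\rho$ equals $g_\lambda(B)\xi-q(B)A^sh$. Therefore
\[
 B_\mu^{1/2}e
 =\big[B_\mu g_\lambda(B)\big]\big[B_\mu^{-1/2}A_\mu^{1/2}\big]A_\mu^{-1/2}\xi
 -\big[B_\mu^{1/2}B_\lambda^sq(B)\big]\big[B_\lambda^{-s}A_\lambda^s\big]
 A_\lambda^{-s}A^sh .
\]
By \eqref{eq:basic}, $\|e\|_{\te}\le\|A_\mu^{1/2}e\|_K\le P\|B_\mu^{1/2}e\|_K$.
Using \eqref{eq:filter2} and $\|A_\lambda^{-s}A^s\|\le1$, we conclude that
\[
 \|e\|_{\te}
 \le P\Big(2b\ell\,P\Delta+G\sqrt\ell\,\lambda^r\,Q\,\|u_\rho\|_{\te}\Big)
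 \le\Gamma(c)\,\ell^{3/2}\lambda^r. \qedhere
\]
\end{proof}

\section{Proofs of Main Results}\label{sec:proofs}

We use Bernstein's inequality in the following form; see \citet{PS86} or
\citet[Theorem 3.3.4]{Yurinsky95}.

\begin{lemma}\label{lem:bernstein}
Let $\zeta,\zeta_1,\dots,\zeta_n$ be i.i.d.\ in a separable Hilbert space, with
$\E\|\zeta\|^p\le\frac12p!\,\varsigma^2L^{p-2}$ for all integers $p\ge2$. With
probability at least $1-2\exp(-\ell)=1-\delta/2$,
\[
 \Big\|\frac1n\sum_{i=1}^n\zeta_i-\E\zeta\Big\|
 \le\frac{4L\ell}n+4\varsigma\sqrt{\frac\ell n}.
\]
\end{lemma}

The cited result is the tail bound $2\exp\big(-nt^2/(2\varsigma^2+2Lt)\big)$ at
level $t$ for centered variables. Centering replaces $(\varsigma,L)$ by
$(2\varsigma,2L)$, and solving for $t$ gives the form above. The moment
condition holds in particular if $\|\zeta\|\le L$ and
$\E\|\zeta\|^2\le\varsigma^2$.

To express $\Delta$ through one sample mean, consider the Hilbert space
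$HS(\HK)\oplus\HK$ and its element
\[
 Z=Z(x,y)=\big(K_x\otimes K_x,\ (y-f_\rho(x))K_x\big).
\]
A bounded operator $T$ on $\HK$ acts on both components from the left. With
$R=\kappa+2M$ and $\hat Z=\frac1n\sum_iv_iZ(x_i,y_i)=(B,\xi)$, we have
\begin{equation}\label{eq:Z}
 \|TZ\|\le R\,\|TK_x\|_K,\qquad \E_{tr}[wZ]=(A,0),\qquad
 \Delta=\big\|A_\mu^{-1/2}\big(\hat Z-(A,0)\big)\big\| .
\end{equation}
Assumption \ref{as:weight} enters only through the following consequence of
Jensen's inequality:
\begin{equation}\label{eq:moments}
 \E_{tr}\,w^p=\E_{te}\,w^{p-1}\le\tfrac12\,p!\,C^{p-2}\sigma^2,
 \qquad p=2,3,\dots
\end{equation}

\subsection{Convergence analysis with normalized weights}

\begin{proof}[Proof of Theorem \ref{thm:normalized}]
Let $m=\frac1n\sum_iw(x_i)$. Then $m\hat Z$ is the sample mean of $wZ$. Also
$\|Z\|\le\kappa R$ and $\frac1n\sum_i\bar w_i\le1$, so $\|\hat Z\|\le\kappa R$.
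By \eqref{eq:moments}, Lemma \ref{lem:bernstein} applies to both $w$ and
$wZ/(\kappa R)$ with $(\varsigma,L)=(\sigma,C)$. Hence, with confidence at
least $1-\delta$,
\[
 |m-1|\le\eta\quad\text{and}\quad\|m\hat Z-(A,0)\|\le\kappa R\eta,
 \qquad\text{where }\eta=4(C+\sigma)\ell/\sqrt n .
\]
Since $\hat Z=m\hat Z+(1-m)\hat Z$ and $n\lambda=\lambda^{-2r}$, it follows
that
\[
 \Delta\le2\kappa R\eta/\sqrt\mu=8\kappa R(C+\sigma)\sqrt\ell\,\lambda^r .
\]
Proposition \ref{prop:decomposition} gives the theorem with
$C_1=\Gamma\big(8\kappa R(C+\sigma)\big)$.
\end{proof}

\subsection{Convergence analysis with clipped weights}

\begin{proposition}\label{prop:clipped}
Let Assumptions \ref{as:source} and \ref{as:capacity} hold. Suppose that
$0<\lambda\le1$, $\Lambda\ge0$ and
\begin{equation}\label{eq:conditions}
 1\le D_n\le n\lambda^{2r+\beta},\qquad \te(w>D_n)\le\Lambda/n .
\end{equation}
Put $c_\Lambda=R(4\kappa+4\sqrt{C_0}+\kappa\Lambda)$. With confidence at least
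$1-\delta$,
\[
 \|\fz^{\hat{\mathbf w}}-f_\rho\|_{\te}
 \le\Gamma(c_\Lambda)\,\ell^{3/2}\lambda^r .
\]
\end{proposition}

\begin{proof}
Here $A_\mu^{-1/2}\hat Z$ is the sample mean of
$\zeta=\hat w(x)A_\mu^{-1/2}Z$. Since $\hat w\le D_n$, $\hat w^2\le D_nw$ and
$\mu\ge\lambda$, relations \eqref{eq:basic} and \eqref{eq:Z} yield
\begin{gather*}
 \|\zeta\|\le\frac{\kappa RD_n}{\sqrt\mu},\qquad
 \E_{tr}\|\zeta\|^2\le R^2D_n\,\N(\mu)\le R^2C_0D_n\lambda^{-\beta},\\
 \big\|\E_{tr}\zeta-A_\mu^{-1/2}(A,0)\big\|
 \le\frac{\kappa R}{\sqrt\mu}\,\E_{tr}(w-\hat w)
 \le\frac{\kappa R}{\sqrt\lambda}\,\te(w>D_n).
\end{gather*}
By Lemma \ref{lem:bernstein}, with confidence at least $1-\delta$,
\[
 \Delta\le\frac{4\kappa RD_n\sqrt\ell}{n\sqrt\lambda}
 +4R\sqrt{\frac{C_0D_n\ell}{n\lambda^\beta}}
 +\frac{\kappa R\Lambda}{n\sqrt\lambda}
 \le c_\Lambda\sqrt\ell\,\lambda^r ,
\]
where the last step uses
$1/n\le D_n/n\le\lambda^{2r+\beta}\le\lambda^{r+1/2}$. Now apply Proposition
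\ref{prop:decomposition}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clipped}]
We have $\lambda\le1$ and $0<\theta\le\epsilon$, so
$1\le D_n\le n^{\epsilon(2r+\beta)/r}=n\lambda^{2r+\beta}$. Take
$p=1+\lceil1/\theta\rceil$ and $\Lambda=\frac12p!\,C^{p-2}\sigma^2$. Markov's
inequality and \eqref{eq:moments} give
$\te(w>D_n)\le\Lambda n^{-\theta(p-1)}\le\Lambda/n$. Since
$\lambda^r=n^{-r/(2r+\beta)+\epsilon}$, Proposition \ref{prop:clipped} gives
the theorem with $C_2=\Gamma(c_\Lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:log}]
Here $\lambda\le1$ and $1\le D_n=n\lambda^{2r+\beta}$. By \eqref{eq:moments},
\[
 \E_{te}\exp\Big(\frac w{2C}\Big)
 \le1+\frac{\sigma^2}{2C}\sum_{k\ge1}\frac{k+1}{2^k}
 =1+\frac{3\sigma^2}{2C}=:\Lambda .
\]
Markov's inequality gives $\te(w>D_n)\le\Lambda/n$, so Proposition
\ref{prop:clipped} applies and $C_3=\Gamma(c_\Lambda)$.
\end{proof}

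\subsection{Convergence analysis without weights}

\begin{proof}[Proof of Theorem \ref{thm:unweighted}]
Apply Proposition \ref{prop:clipped} with $\rho^{tr}$ serving as the test
distribution too. The density ratio is then $1$, and \eqref{eq:conditions}
holds with $D_n=1$ and $\Lambda=0$. Hence, with confidence at least $1-\delta$,
\[
 \|\fz-f_\rho\|_{\tr}\le\Gamma(c_0)\,\ell^{3/2}\lambda^{\tilde r},
\]
where $\Gamma$ and $c_0$ are formed from the constants in the assumptions for
$\tr$. For the actual test distribution,
$\|f\|_{\te}^2\le\|w\|_\infty\|f\|_{\tr}^2$. The theorem follows with
$C_4=\|w\|_\infty^{1/2}\,\Gamma(c_0)$.
\end{proof}

\end{document}
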